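\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\wX}{\widetilde{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Knockoffs for strongly Rayleigh covariates]{Knockoffs for strongly Rayleigh covariates via conditional independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a vector of $p$ binary or bounded count covariates with known law, and let $N=X_1+\ldots+X_p$. Every knockoff copy $\wX$ of $X$ satisfies $E\|X-\wX\|^2\le 4\var(N)$. Our first result is that this bound is attained, up to a universal constant, whenever $X$ is strongly Rayleigh. This class of negatively dependent laws includes all determinantal laws with Hermitian kernel. Precisely, there is a random element $Z$ which makes $X_1,\ldots,X_p$ conditionally independent and satisfies
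$$E\{\var(X_i\mid Z)\}\ge\cov(X_i,N)/64\qquad\text{for every }i.$$
The resulting knockoff is exact, and no condition is placed on the dimension, the dependence graph or the spectrum. For binary laws with full support, we give an explicit sampler. Our second result is that the hypothesis cannot be replaced by negative correlation under all external fields, nor by total positivity. In both classes there are well conditioned binary laws for which every knockoff differs from $X$ in only $O(\sqrt p\,\log^{3/2}p)$ coordinates on average. Finally, for a sparse linear model with binary strongly Rayleigh covariates and constant $\cov(X_i,N)$, we find the sample size needed by the best knockoff filter, up to a factor of order $\log p$.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

\noindent Let $Y$ be a response and $X=(X_1,\ldots,X_p)$ a vector of covariates with known law. The knockoff filter \cite{BC15}, \cite{CFJL18} selects covariates with control of the false discovery rate, whatever the conditional law of $Y$ given $X$. Its input is a {\em knockoff} $\wX$. This is a random vector, generated without looking at $Y$, such that the law of $(X,\wX)$ does not change when any $X_i$ is swapped with $\wX_i$.

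\medskip

\noindent The choice $\wX=X$ is valid and useless. To have power, the filter must be able to tell $X_i$ from $\wX_i$, so the {\em separations}
$$\delta_i=E\{(X_i-\wX_i)^2\}$$
should be large. For binary covariates, $\delta_i=P(X_i\ne\wX_i)$. If $\Sigma$ is the covariance matrix of $X$, every knockoff satisfies $\diag(\delta)\preceq4\Sigma$. When $X$ is Gaussian, every nonnegative $\delta$ with this property is attained \cite{CFJL18}, so second moments determine how large the separations can be.

\medskip

\noindent Less is known for discrete covariates. Exact knockoffs have been built for hidden Markov models \cite{SSC19} and for some Bayesian networks \cite{GGZ}. The Metropolized sampler \cite{BCJW21} covers general laws, at a cost exponential in the treewidth. These constructions are valid, but they do not guarantee that $\wX$ is nearly as far from $X$ as possible. Thus, for a discrete law with dense dependence, three questions arise:

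\begin{itemize}
\item How large can the separations be?
\item Are they determined by second moments, as in the Gaussian case?
\item Is there a nearly optimal knockoff which can be sampled?
\end{itemize}

\subsection{Conditional independence and negative dependence}\label{ci}
Suppose $X_1,\ldots,X_p$ are conditionally independent given some $Z$. Draw $Z$ given $X$, and then draw a fresh copy $\wX$ from the law of $X$ given $Z$. The result is a knockoff \cite{JSPI}, \cite{GGZ}, called a {\em conditional independence knockoff} (CIK), and
$$\delta_i=2\,E\{\var(X_i\mid Z)\}.$$
Dreassi, Leisen, Pratelli and Rigo \cite{DLPR} study how general this method is. They prove that every law can be approximated by mixtures of absolutely continuous product laws, they characterize the CIKs through de Finetti's theorem, and they show that CIKs are optimal when $E(X_i\mid Z)=0$. They also point out the lack of theory for 2-valued and 3-valued covariates, and treat two families with a scalar latent variable.

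\medskip

\noindent These results do not settle the questions above. The separation given by their Gaussian approximation vanishes with the approximation error. Moreover, for binary covariates, $E(X_i\mid Z)$ can be constant for all $i$ only if the $X_i$ are independent. What is needed is an exact representation of the given law in which the conditional variances are as large as possible.

\medskip

\noindent We obtain one for a class of laws which, at first sight, is ill suited to latent variable models. Let $X$ take finitely many values in $\{0,1,2,\ldots\}^p$. Then $X$ is {\em strongly Rayleigh} (SR) if its generating polynomial
$$f(z)=E\bigl\{z_1^{X_1}\cdots z_p^{X_p}\bigr\}$$
is {\em stable}, that is, $f(z)\ne0$ whenever every $z_i$ has positive imaginary part. This notion of negative dependence is due to Borcea, Br\"and\'en and Liggett \cite{BBL}. It covers determinantal laws with Hermitian kernel, which are a common model for repulsive binary data \cite{KT}. It also covers the edges of weighted spanning trees, conditional Poisson samples, the cell counts of independent categorical variables, and all subvectors of these. The sum of two independent binary SR vectors is a 3-valued example.

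\medskip

\noindent Some relations between SR laws and independence are known. A determinantal law is a mixture of projection determinantal laws with independent Bernoulli selectors \cite{HKPV}, \cite{LY}, but these components are not product laws. Alishahi and Barzegar \cite{AB} partition an SR vector into boundedly many parts, each nearly independent in entropy per site. Product approximations of determinantal laws are studied in \cite{MP}. Such approximations do not give exact knockoffs. Exact representations through independent noise go back to Hajek and Berger \cite{HB}, for binary Markov random fields. We know of no earlier exact decomposition of general SR laws with a dimension-free bound on the conditional variances.

\subsection{Content of this paper}
Write
$$N=X_1+\ldots+X_p\qquad\text{and}\qquad r_i=\cov(X_i,N),$$
so that $\sum_ir_i=\var(N)$. For SR laws, $r_i\ge0$.

\medskip

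\noindent Our first result (R1) is that every SR vector has a CIK with
$$\delta_i\ge r_i/32\qquad\text{for all }i.$$
Any knockoff, CIK or not, has $\sum_i\delta_i\le4\sum_ir_i$. Hence, on the whole SR class, the largest total separation is of order $\var(N)$, and a CIK attains it within a factor $128$. If $X$ is binary with full support, this CIK comes from an explicit procedure. In exact arithmetic, it needs polynomially many evaluations of $f$ and at most $p+2$ waiting times with explicit hazard functions.

\medskip

\noindent Our second result (R2) is that R1 does not follow from correlation inequalities. It fails by a factor $p^{1/2-o(1)}$ for some binary laws whose coordinates are negatively correlated under every external field. It fails by the same factor for some totally positive laws. Section \ref{power} then translates R1 into upper and lower bounds on power in a linear model.

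\medskip

\noindent The following example shows where the difficulty in R1 lies.

\begin{ex}\label{dpp}\textbf{(Determinantal covariates).}
Let $X$ be binary with $E\prod_{i\in A}X_i=\det K_A$ for all $A$, where $K$ is Hermitian and $0\preceq K\preceq I$. Then
$$f(z)=\det\bigl(I-K+K\diag(z)\bigr)\qquad\text{and}\qquad r_i=(K-K^2)_{ii}.$$
Suppose $aI\preceq K\preceq bI$ with $0\le a<b\le1$. Let $\xi$ be determinantal with kernel $(K-aI)/(b-a)$, and put $\theta_i=a+(b-a)\xi_i$. Then $E\prod_{i\in A}\theta_i=\det K_A$. So $X$ can be realized as a vector of conditionally independent Bernoulli$(\theta_i)$ variables. This gives a good CIK if the spectrum of $K$ stays away from $0$ and $1$. If $K$ has both eigenvalues $0$ and $1$, it gives $\wX=X$.

Now let $K$ have the Fourier basis as eigenvectors, with one third of its eigenvalues equal to each of $0$, $1/2$ and $1$. The previous construction is trivial. Yet $r_i=1/12$, so R1 gives a CIK with $P(X_i\ne\wX_i)\ge1/384$ for every $i$, however large $p$ is.
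\end{ex}

\noindent The proof of R1 reveals coordinates one at a time, at rates chosen so that the effects on each remaining coordinate cancel on average. It draws on three existing ideas: induction by conditioning on one coordinate, as in Feder and Mihail \cite{FM}; the barrier functions of \cite{BSS} and \cite{MSS}; and localization schemes which combine conditioning with a moving external field \cite{CE}.

\section{Theoretical results}\label{theory}

\noindent For $S\subset\{1,\ldots,p\}$, let $X_S=(X_i:i\in S)$ and
$$\kappa(S)=E\{\var(N\mid X_{S^c})\}.$$
We begin with an elementary bound which holds for all laws.

\begin{lem}\label{upper}
If $E\|X\|^2<\infty$, every knockoff satisfies $\sum_{i\in S}\delta_i\le4\,\kappa(S)$ for all $S$. In particular, $\sum_i\delta_i\le4\var(N)$.
\end{lem}

\begin{proof}
Let $N_S=\sum_{i\in S}X_i$ and $\widetilde N_S=\sum_{i\in S}\wX_i$. Swapping coordinate $i$ shows that the differences $X_i-\wX_i$ are orthogonal. Hence $\sum_{i\in S}\delta_i=E(N_S-\widetilde N_S)^2$. Given $(X_{S^c},\wX_{S^c})$, the variables $N_S$ and $\widetilde N_S$ have the same law. Therefore,
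\[E(N_S-\widetilde N_S)^2\le4\,E\{\var(N_S\mid X_{S^c},\wX_{S^c})\}\le4\,\kappa(S).\qedhere\]
\end{proof}

\subsection{SR laws as mixtures of product laws}

\begin{thm}\label{main}
Let $X$ be SR. There is a random element $Z$ such that $X_1,\ldots,X_p$ are conditionally independent given $Z$ and
\begin{gather}\label{goal}
E\{\var(X_i\mid Z)\}\ge r_i/64\qquad\text{for all }i.
\end{gather}
The corresponding CIK satisfies $\delta_i\ge r_i/32$ for all $i$.
\end{thm}

\noindent The proof is in the Supplement. For binary $X$, one may take $Z=\theta\in[0,1]^p$ with $\theta_i=P(X_i=1\mid Z)$.

\medskip

\noindent The same CIK also performs well under the reconstructability criterion of \cite{SJ}. Let $L_i$ consist of $\wX$ and all the $X_j$ with $j\ne i$. Then
$$E\{\var(X_i\mid L_i)\}\ge E\{\var(X_i\mid L_i,Z)\}=E\{\var(X_i\mid Z)\}\ge r_i/64.$$
Suppose all the $r_i$ equal some $r>0$, as under a transitive symmetry with $\var(N)>0$. The index $\sum_i1/E\{\var(X_i\mid L_i)\}$ is then at most $64p/r$. For any knockoff it is at least $\sum_i1/\delta_i\ge p/(4r)$, by Lemma \ref{upper}.

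\medskip

\noindent If only some of the covariates are of interest, the optimum is again known up to a constant.

\begin{cor}
If $X$ is SR, then for every $S$,
$$\kappa(S)/32\;\le\;\sup_{\wX}\,\sum_{i\in S}\delta_i\;\le\;4\,\kappa(S),$$
where the supremum is over all knockoffs. The lower bound is met by a CIK, which may depend on $S$.
\end{cor}

\begin{proof}
The law of $X_S$ given $X_{S^c}$ is SR, since derivatives and real specializations of a stable polynomial are stable or zero \cite{BBL}. Apply Theorem \ref{main} to this law and include $X_{S^c}$ in $Z$. The upper bound is Lemma \ref{upper}.
\end{proof}

\noindent Next, let $(X_i:i\in\mathbb Z^d)$ be a stationary binary process whose finite subvectors are SR. Distinct coordinates have nonpositive covariance \cite{BBL}. Hence $\chi=\lim\var(\sum_{i\in\Lambda}X_i)/|\Lambda|$ exists as the cube $\Lambda$ grows. The process is called {\em hyperuniform} if $\chi=0$.

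\begin{cor}
Among the knockoffs for which $(X,\wX)$ is stationary, the supremum of $P(X_0\ne\wX_0)$ lies between $\chi/32$ and $4\chi$. So a nontrivial one exists if and only if $X$ is not hyperuniform.
\end{cor}

\begin{proof}
The upper bound follows by applying Lemma \ref{upper} to $X_\Lambda$. For the lower bound, take the vector $\theta$ which Theorem \ref{main} gives for $X_\Lambda$, extend it by zeros, and move the origin to a uniform point of $\Lambda$. As $\Lambda$ grows, these laws on $[0,1]^{\mathbb Z^d}$ have a weak limit point. It is stationary, it is a mixing measure for $X$, and it satisfies $E\{\theta_0(1-\theta_0)\}\ge\chi/64$. Take the corresponding CIK.
\end{proof}

\noindent The constant $1/64$ in \eqref{goal} has not been optimized. It cannot exceed $1$, because $\sum_iE\{\var(X_i\mid Z)\}=E\{\var(N\mid Z)\}\le\var(N)$. We do not know whether it can be taken equal to $1$.

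\subsection{The construction}\label{constr}
Call a {\em state} an SR law $\nu$ on $\{0,1\}^A$ which gives positive mass to every point. The elements of $A\subset\{1,\ldots,p\}$ are the {\em active} coordinates. To {\em reveal} $i\in A$ means to read its value, remove $i$ from $A$, and replace $\nu$ by the conditional law of the other coordinates. The result is again a state, and so is the image of a state under $x\mapsto\one-x$; see \cite{BBL}. Here $\one=(1,\ldots,1)$.

\medskip

\noindent For a state with generating polynomial $f$, let $m_i$ and $v_i=m_i(1-m_i)$ be the mean and variance of coordinate $i$. Let $r_i$ be its covariance with the sum of the active coordinates. Define
$$\phi_i(t)=\frac{\partial_if(t\one)}{f(t\one)},\qquad d_i(t)=m_i-t\phi_i(t),\qquad\rho_i(t)=\frac{\phi_i(t)\{1-t\phi_i(t)\}}{d_i(t)},$$
and put $\omega_i=\phi_i(0)$. Thus $d_i(0)=m_i$ and $\rho_i(0)=\omega_i/m_i$. The {\em $b$-thinning} of a binary vector retains each of its ones independently with probability $b$.

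\begin{lem}\label{facts}
Let $\nu$ be a state. Then $f(t\one)=\prod_{l=1}^{|A|}(1-\lambda_l+\lambda_lt)$ for some $\lambda_l\in(0,1)$. Write $\lambda^*=\max_l\lambda_l$.
\begin{itemize}
\item[(a)] For $i\in A$ and $0\le t<1$,
$$0<(1-t)\,r_i\le d_i(t)\le(1-t)(1-m_i)\,\phi_i(t).$$
\item[(b)] For $\lambda^*<b\le1$, the polynomial $f\bigl(\one-(\one-z)/b\bigr)$ is the generating polynomial of a state $\nu^b$, and the $b$-thinning of $\nu^b$ has law $\nu$.
\end{itemize}
\end{lem}

\noindent This lemma, proved in the Supplement, collects consequences of interlacing. Closely related facts appear in \cite{AB}.

\medskip

\noindent Now suppose the law of $X$ is a state. Starting from the observed value of $X$, we draw $\theta\in[0,1]^p$ in three stages. All rates refer to the current state. A coordinate revealed in Stage 1 or Stage 2 is assigned its revealed value as $\theta_i$.

\medskip

\noindent\textbf{Stage 1.} For a time $\log2$, reveal each active $i$ at rate $v_i/r_i$. Then toss a fair coin. If it shows tails, run Stages 2 and 3 on the complement $\one-X_A$, and replace their output $\theta_A$ by $\one-\theta_A$.

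\medskip

\noindent\textbf{Stage 2.} Let $t$ decrease at unit speed from $1/2$ to $0$, and reveal each active $i$ at rate $\rho_i(t)$.

\medskip

\noindent\textbf{Stage 3.} This stage is recursive. Its input is a state $\nu$ and a vector $x$ with law $\nu$, and it stops when no coordinate is active.
\begin{itemize}
\item Let $b=e^{-\tau}$, with $\tau$ increasing from $0$. Each active $i$ has a clock which rings at rate $\omega_i/m_i$, computed for $\nu^b$. Stop at the first ring and call its index $J$. (We shall see that $b>\lambda^*$ a.s.)
\item Draw $\xi$ from $\nu^b$, conditionally on its $b$-thinning being $x$.
\item Reveal coordinate $J$ of $\xi$ and put $\theta'_J=\xi_J$. Obtain the other coordinates of $\theta'$ by running Stage 3 on the rest of $\xi$, with the state $\nu^b(\cdot\mid\xi_J)$.
\item Return $\theta=b\,\theta'$.
\end{itemize}

\medskip

\noindent Stage 1 makes $r_j$ comparable with $v_j$ on average. Stage 2 brings the odds $\omega_j$ under control. Stage 3 extracts independent noise, revealing a coordinate before the extraction would produce negative probabilities.

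\begin{thm}\label{sampler}
Let $X$ be binary and SR, with full support, and draw $\theta$ as above. Given $\theta$, the $X_i$ are independent Bernoulli$(\theta_i)$ variables, and
$$E\{\theta_i(1-\theta_i)\}\ge\cov(X_i,N)/64\qquad\text{for all }i.$$
In exact real arithmetic, a run uses polynomially many operations, Bernoulli draws and evaluations of $f$, together with at most $p+2$ waiting times whose hazard functions are explicit rational functions.
\end{thm}

\noindent The CIK is then obtained by drawing the $\wX_i$ independently from Bernoulli$(\theta_i)$. In Example \ref{dpp}, each evaluation of $f$ is one determinant, whatever the treewidth.

\subsection{Weaker hypotheses do not suffice}
A law $\mu$ on $\{0,1\}^p$ is {\em Rayleigh} if, for every $h\in\mathbb R^p$, distinct coordinates have nonpositive covariance under the law proportional to $e^{h\cdot x}\mu(x)$. Binary SR laws are Rayleigh \cite{BBL}. The law is {\em totally positive} if $\mu(x\vee y)\,\mu(x\wedge y)\ge\mu(x)\,\mu(y)$ for all $x,y$.

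\begin{thm}\label{neg}
There is a constant $C$ such that, for all large $p$, there are a Rayleigh law and a totally positive law on $\{0,1\}^p$, both with full support, such that
$$\var(X_i)-\sum_{j\ne i}|\cov(X_i,X_j)|\ge1/5\qquad\text{for all }i,$$
while every knockoff satisfies $\sum_i\delta_i\le C\sqrt p\,\log^{3/2}p$.
\end{thm}

\noindent For these laws, $r_i\ge1/5$ and $\Sigma\succeq I/5$. Second moments would thus allow a total separation of order $p$. The proof is in the Supplement.

\section{Power in a linear model}\label{power}

\noindent Let $X$ be binary and SR. We observe $n$ i.i.d. copies of $(X,\wX,Y)$, where
$$Y=u\sum_{i\in\mathcal S}X_i+e,\qquad|\mathcal S|=k,\qquad u>0,$$
and $e$ is standard normal and independent of $(X,\wX)$. A {\em knockoff statistic} is a function $W=(W_1,\ldots,W_p)$ of the data such that swapping the $i$-th column with its knockoff changes the sign of $W_i$ and nothing else. The knockoff+ filter at level $q\in(0,1)$ selects $\widehat{\mathcal S}=\{i:W_i\ge T\}$. Here $T$ is the smallest nonzero value $t$ among the $|W_i|$ such that
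$$1+\#\{i:W_i\le-t\}\le q\,\#\{i:W_i\ge t\},$$
and $T=\infty$ if there is none. Its false discovery rate is at most $q$ \cite{CFJL18}.

\begin{thm}\label{pow}
\begin{itemize}
\item[(a)] Let $\mathcal S$ be a uniformly random set of size $k$, independent of the covariates and their knockoffs. For every knockoff and every statistic,
$$E|\widehat{\mathcal S}|/k\le C_q\bigl\{1/k+n\,u^2\var(N)/p\bigr\},$$
where $C_q$ depends only on $q$.
\item[(b)] Fix $\mathcal S$. Suppose $ku\le1$, $kq\ge1$ and $n\,u^2r_i\ge2^{13}\log p$ for all $i\in\mathcal S$. With the CIK of Theorem \ref{main}, there is a statistic, not depending on $\mathcal S$ or $u$, such that $P(\widehat{\mathcal S}\supset\mathcal S)\ge1-3/p$.
\end{itemize}
\end{thm}

\noindent Thus, if $r_i=r>0$ for all $i$, $k\to\infty$ and $ku\le1$, the best knockoff filter needs between order $1/(u^2r)$ and order $\log p/(u^2r)$ observations. Bounds for all statistics, like (a), were obtained for fixed-X knockoffs by Li and Fithian \cite{LF}.

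\begin{proof}
(a) Condition on $\mathcal S$. Let $P$ be the law of the data, and $Q$ the law obtained by replacing $X_i$ with $(X_i+\wX_i)/2$ in the equation for $Y$. By orthogonality of the $X_i-\wX_i$,
$$\mathrm{KL}(P\,\|\,Q)=\frac{nu^2}8\sum_{i\in\mathcal S}\delta_i.$$
The law $Q$ is invariant under all swaps. So, under $Q$ and given the $|W_i|$, the nonzero $W_i$ have independent fair signs. Order them by decreasing $|W_i|$. If $|\widehat{\mathcal S}|\ge m\ge1$, then for some $l\ge m$ the first $l$ signs have sum at least $l(1-q)/(1+q)$. By Hoeffding's inequality, $Q(|\widehat{\mathcal S}|\ge m)\le\sum_{l\ge m}e^{-2cl}$ with $c=(1-q)^2/\{4(1+q)^2\}$. Hence $E_Q\exp(c|\widehat{\mathcal S}|)$ is bounded in terms of $q$. The entropy inequality gives
$$c\,E_P|\widehat{\mathcal S}|\le\mathrm{KL}(P\,\|\,Q)+\log E_Q\exp(c|\widehat{\mathcal S}|).$$
Average over $\mathcal S$ and apply Lemma \ref{upper}.

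\medskip

\noindent (b) Let $n_i$ be the number of rows with $X_i\ne\wX_i$. Let $W_i$ be $n_i^{-1/2}$ times the sum of $(X_i-\wX_i)Y$ over the rows, with $W_i=0$ if $n_i=0$. Given the other columns and the unordered pairs in column $i$, the nonzero differences $X_i-\wX_i$ are independent fair signs. Since $ku\le1$, it follows that
$$W_i=\tfrac12u\sqrt{n_i}\,1_{\{i\in\mathcal S\}}+\eta_i,\qquad\text{where}\quad E\,e^{s\eta_i}\le e^{s^2}\ \text{ for all real }s.$$
Put $y=\sqrt{8\log p}$. With probability at least $1-2/p$, all $|\eta_i|<y$. For $i\in\mathcal S$, we have $nu^2\delta_i\ge256\log p$ and $u\le1$. By Chernoff's bound, with probability at least $1-1/p$, all $i\in\mathcal S$ have $n_i\ge n\delta_i/2$, and so $u\sqrt{n_i}/2\ge2y$. On these events, $W_i>y$ on $\mathcal S$ and $|W_i|<y$ elsewhere. As $kq\ge1$, we get $T\le\min_{i\in\mathcal S}W_i$.
\end{proof}

\section*{Supplement}

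\noindent It remains to prove Lemma \ref{facts} and Theorems \ref{sampler}, \ref{main} and \ref{neg}.

\begin{proof}[Proof of Lemma \ref{facts}]
The polynomial $f(t\one)$ has positive coefficients, degree $|A|$, and no zeros in the upper half-plane. So its roots are real and negative, which gives the product formula.

Write $f=f_0+z_if_1$, with $f_0$ and $f_1$ free of $z_i$, and let $\operatorname{Im}t>0$. Since $f_1$ is stable, $f_1(t\one)\ne0$. Since $f$ is stable, the root $z_i=-f_0(t\one)/f_1(t\one)$ has nonpositive imaginary part. Thus $1/\phi_i(t)=t+f_0(t\one)/f_1(t\one)$ has positive imaginary part, and $\operatorname{Im}\phi_i(t)<0$. A real rational function with this property has only simple real poles, with positive residues. Also $t\phi_i(t)\to1$ as $t\to\infty$, because $\nu(\one)>0$. Hence there are weights $w_l\ge0$, depending on $i$ and summing to $1$, such that
\begin{gather}\label{spec}
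\phi_i(t)=\sum_lw_l\,\frac{\lambda_l}{1-\lambda_l+\lambda_lt}.
\end{gather}

(a) We have $m_i=\phi_i(1)=\sum_lw_l\lambda_l$. Moreover, $t\phi_i(t)$ is the mean of $x_i$ under the law proportional to $t^{\sum_jx_j}\nu(x)$. Its derivative at $t=1$ is $r_i$, so $r_i=\sum_lw_l\lambda_l(1-\lambda_l)>0$. For $0\le t<1$,
$$d_i(t)=(1-t)\sum_lw_l\,\frac{\lambda_l(1-\lambda_l)}{1-\lambda_l+\lambda_lt}\ge(1-t)\,r_i.$$
Jensen's inequality in \eqref{spec} gives $\phi_i(t)\ge m_i/(1-m_i+m_it)$. This rearranges to the upper bound on $d_i(t)$.

(b) The polynomial in question is stable and equals $1$ at $z=\one$. Its coefficient of $\prod_{i\in B}z_i$ is $b^{-|B|}\partial^Bf(t\one)$, where $t=1-1/b$. Now $b>\lambda^*$ means $t>t^*$, where $t^*$ is the largest root of $f(t\one)$. On $(t^*,\infty)$, both $f(t\one)$ and $\phi_i(t)$ are positive, by \eqref{spec}. So $\partial_if(t\one)>0$ there. But $\partial_if$ is a positive multiple of the generating polynomial of a state, and its restriction to the diagonal has no root above $t^*$. The argument can therefore be repeated, and all coefficients are positive. Finally, $b$-thinning substitutes $1-b+bz_i$ for $z_i$, which returns $f$.
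\end{proof}

\begin{proof}[Proof of Theorem \ref{sampler}]
\textbf{Step 1: a cancellation identity.} Fix a state, $j\in A$ and $0\le t<1$. For $i\ne j$, let $\bar\phi_j^{\,i}(t)$ be the expected value of $\phi_j(t)$ after $i$ is revealed. We claim that
\begin{gather}\label{key}
\sum_{i\ne j}\rho_i(t)\bigl\{\bar\phi_j^{\,i}(t)-\phi_j(t)\bigr\}=\phi_j'(t)+\phi_j(t)^2.
\end{gather}
Evaluate everything at $t\one$, and put $\gamma_{ij}=\phi_i\phi_j-\partial_i\partial_jf/f$. Since $\partial_j^2f=0$, we have $\phi_j'=-\phi_j^2-\sum_{i\ne j}\gamma_{ij}$.

With probability $m_i$, the revealed value is $1$ and $f$ becomes proportional to $\partial_if$. Then $\phi_j$ changes by $-\gamma_{ij}/\phi_i$. Otherwise, $f$ becomes proportional to $f-z_i\partial_if$, and $\phi_j$ changes by $t\gamma_{ij}/(1-t\phi_i)$. The mean change is
$$\gamma_{ij}\Bigl\{-\frac{m_i}{\phi_i}+\frac{(1-m_i)\,t}{1-t\phi_i}\Bigr\}=-\gamma_{ij}\,\frac{m_i-t\phi_i}{\phi_i(1-t\phi_i)}=-\frac{\gamma_{ij}}{\rho_i}.$$
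Summing over $i\ne j$ proves \eqref{key}.

\medskip

\noindent\textbf{Step 2: conditional independence.} By Lemma \ref{facts}(a), Stages 1 and 2 are Markov chains on the finite set of partial assignments, with bounded rates which are continuous in time. The rates depend only on the values already revealed. So, given the history, the law of the active coordinates is the current state.

In Stage 3, the total rate at $b$ is at least the sum of the $\omega_i$ of $\nu^b$. This sum is the logarithmic derivative at $t=0$ of $\prod_l(1-\lambda_l/b+t\lambda_l/b)$, namely $\sum_l\lambda_l/(b-\lambda_l)$. It is not integrable as $b\downarrow\lambda^*$. Hence the first ring occurs a.s. at some $b\in(\lambda^*,1)$.

The pair $(b,J)$ is independent of $x$. Given this pair, $\xi$ has law $\nu^b$ and $x$ is its $b$-thinning. Also, $\theta'$ is conditionally independent of $x$ given $(b,J,\xi)$. By induction on $|A|$, given $(b,J,\theta')$, the $\xi_i$ are independent Bernoulli$(\theta_i')$ variables. So the $x_i$ are independent Bernoulli$(b\theta_i')$ variables. This proves the first assertion of the theorem.

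\medskip

\noindent\textbf{Step 3: the gain from Stage 3.} Start Stage 3 from a state $\nu$, and fix $j\in A$. We show by induction on $|A|$ that
\begin{gather}\label{dens}
E\bigl\{\theta_j1_{\{\theta_j\in B\}}\bigr\}\le\omega_j\,|B|\qquad\text{for all Borel sets }B\subset(0,1),
\end{gather}
where $|B|$ denotes Lebesgue measure.

Put $\tau^*=-\log\lambda^*$, and let $\Pi(\tau)$ be the probability of no ring before $\tau$. Write $\omega_j^\tau$, $m_j^\tau$, $\rho_i^\tau$ and $\bar\omega_j^{\,i,\tau}$ for the quantities $\omega_j$, $m_j$, $\rho_i(0)$ and $\bar\phi_j^{\,i}(0)$ of the state $\nu^b$, with $b=e^{-\tau}$. For $0\le\tau<\tau^*$, define
$$G(\tau)=\Pi(\tau)\,\omega_j^\tau+\int_0^\tau\Pi(\sigma)\sum_{i\ne j}\rho_i^\sigma\,\bar\omega_j^{\,i,\sigma}\,d\sigma.$$
We have $\omega_j^\tau=e^\tau\phi_j(1-e^\tau)$ and $(\nu^b)^{b'}=\nu^{bb'}$. So the derivative of $\omega_j^\tau$ is $\omega_j-\phi_j'(0)$, computed for $\nu^b$. Using $\Pi'=-\Pi\sum_i\rho_i^\tau$ and \eqref{key} at $t=0$, we get
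$$G'(\tau)=\Pi(\tau)\bigl\{\omega_j^\tau+(\omega_j^\tau)^2-\rho_j^\tau\omega_j^\tau\bigr\}=\Pi(\tau)\,\omega_j^\tau\Bigl\{1-\frac{\omega_j^\tau(1-m_j^\tau)}{m_j^\tau}\Bigr\}\le0.$$
The inequality is Lemma \ref{facts}(a) at $t=0$. Hence $G\le G(0)=\omega_j$.

Now split the left side of \eqref{dens} according to the first ring. If $J=j$, then $\theta_j=b$ with probability $m_j^\tau$, and $\theta_j=0$ otherwise. Since $\rho_j^\tau m_j^\tau=\omega_j^\tau$, this case contributes
$$\int_0^{\tau^*}\Pi(\tau)\,\omega_j^\tau\,e^{-\tau}1_B(e^{-\tau})\,d\tau=\int_{B\cap(\lambda^*,1)}\Pi(-\log y)\,\omega_j^{-\log y}\,dy.$$
If $J=i\ne j$, then $\theta_j=b\theta_j'$. By the induction hypothesis, the conditional expectation of $\theta_j1_{\{\theta_j\in B\}}$ given $(\tau,J)$ is at most $\bar\omega_j^{\,i,\tau}\,|B\cap(0,b)|$. Integrate this against $\Pi(\tau)\rho_i^\tau\,d\tau$, sum over $i\ne j$, and use Fubini's theorem. The two cases together give an integral over $y\in B$. Its integrand is $G(-\log y)$ if $y>\lambda^*$, and at most $\lim_{\tau\uparrow\tau^*}G(\tau)$ otherwise. This proves \eqref{dens}.

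Since $\theta_j<1$ a.s. and $E\theta_j=m_j$, the measure on the left of \eqref{dens} has total mass $m_j$. Its density is at most $\omega_j$. The integral of $1-y$ against such a measure is smallest when the mass fills $(1-m_j/\omega_j,1)$. Therefore,
\begin{gather}\label{gain3}
E\{\theta_j(1-\theta_j)\}\ge\frac{m_j^2}{2\,\omega_j}.
\end{gather}

\medskip

\noindent\textbf{Step 4: the gain from Stages 2 and 3.} From now on, all quantities with index $j$, and their ratios, are set to $0$ once $j$ is revealed. Let $\mathcal A$ be the space-time generator of Stage 2, in which $t$ decreases. Revealing $i\ne j$ preserves $m_j$ on average. Thus, while $j$ is active, \eqref{key} gives
$$\mathcal A\,m_j=-\rho_jm_j,\qquad\mathcal A\,\phi_j=\phi_j^2-\rho_j\phi_j=-\frac{(1-m_j)\,\phi_j^2}{d_j}.$$
It follows that
$$\mathcal A\,d_j=\mathcal A\,m_j+\phi_j-t\,\mathcal A\,\phi_j=\phi_j(1-t\phi_j)-\rho_jd_j=0.$$
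By Lemma \ref{facts}(a), we also have
$$\mathcal A\{(1-t)\phi_j\}=\phi_j-\frac{(1-t)(1-m_j)\,\phi_j^2}{d_j}\le0.$$
So $d_j$ is a martingale and $(1-t)\phi_j$ is a supermartingale. Let unstarred quantities refer to the start of Stage 2, and starred ones to its end. Then
$$E\,m_j^*=d_j(1/2)\ge r_j/2\qquad\text{and}\qquad E\,\omega_j^*\le\tfrac12\phi_j(1/2)\le m_j.$$
By \eqref{gain3} and the Cauchy--Schwarz inequality,
$$E\{\theta_j(1-\theta_j)\}\ge E\Bigl\{\frac{(m_j^*)^2}{2\,\omega_j^*}\Bigr\}\ge\frac{(E\,m_j^*)^2}{2\,E\,\omega_j^*}\ge\frac{r_j^2}{8\,m_j}.$$
Complementation replaces $m_j$ by $1-m_j$, and leaves $r_j$ and $\theta_j(1-\theta_j)$ unchanged. Averaging over the coin, we find that, given the state at the end of Stage 1,
\begin{gather}\label{gain2}
E\{\theta_j(1-\theta_j)\}\ge\frac{r_j^2}{16}\Bigl(\frac1{m_j}+\frac1{1-m_j}\Bigr)=\frac{r_j^2}{16\,v_j}.
\end{gather}

\medskip

\noindent\textbf{Step 5: the effect of Stage 1.} Let $c_{ij}$ be the covariances of the current state. By the law of total covariance, revealing $i$ changes $r_j$ on average by $-c_{ij}r_i/v_i$, and changes $v_j$ on average by $-c_{ij}^2/v_i$. Both formulas hold for $i=j$ too. With the rates $v_i/r_i$, the generator therefore sends
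$$r_j\mapsto-\sum_{i\in A}c_{ij}=-r_j,\qquad v_j\mapsto-\sum_{i\in A}\frac{c_{ij}^2}{r_i}\le-\frac{v_j^2}{r_j}.$$
Let $\bar r(s)$ and $\bar v(s)$ be the expectations of $r_j$ and $v_j$ at time $s$. Both are positive. Put $r=\bar r(0)=\cov(X_j,N)$. Then $\bar r(s)=e^{-s}r$, and $\bar v'\le-\bar v^2/\bar r$ by Cauchy--Schwarz. Hence $(1/\bar v)'\ge e^s/r$. At $s=\log2$, we get $\bar r=r/2$ and $\bar v\le r$. A last application of Cauchy--Schwarz gives
$$E(r_j^2/v_j)\ge\bar r^2/\bar v\ge r/4.$$
Together with \eqref{gain2}, this yields $E\{\theta_j(1-\theta_j)\}\ge r/64$.

\medskip

\noindent\textbf{Step 6: cost.} Each coordinate is revealed once. Stages 1 and 2 each use at most one further waiting time, which overshoots the end of the stage. Up to normalization and complementation, every generating polynomial met in a run is obtained from the original $f$ by differentiating in some variables, fixing others, and changing the rest affinely. Since $f$ is affine in each variable, differentiating in $l$ variables amounts to setting them equal to a single variable and taking the coefficient of degree $l$. This is done by interpolation at $l+1$ points.

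The rates are rational functions of $t$ or $b$, of degree $O(p)$, whose coefficients are also found by interpolation. Finally, the conditional law of $\xi$ is proportional to $\nu^b(\xi)(1-b)^{\sum_i\xi_i}1_{\{\xi\ge x\}}$. It can be sampled one coordinate at a time, using evaluations of the same kind.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose first that $X$ is binary. For $0<\epsilon<1$, replace each coordinate independently, with probability $\epsilon$, by a fair coin. The new law has full support. Its generating polynomial is
$$f\Bigl(\frac{\beta(z_1)}{\alpha(z_1)},\ldots,\frac{\beta(z_p)}{\alpha(z_p)}\Bigr)\prod_i\alpha(z_i),\quad\text{where }\ \alpha(z)=1-\tfrac\epsilon2+\tfrac\epsilon2z,\ \ \beta(z)=\tfrac\epsilon2+(1-\tfrac\epsilon2)z.$$
The map $\beta/\alpha$ is a real M\"obius map with determinant $1-\epsilon>0$, so it preserves the upper half-plane. Thus the new law is a state, and Theorem \ref{sampler} gives a mixing measure on $[0,1]^p$. As $\epsilon\to0$, these measures have a weak limit point. The probabilities of configurations and the quantities $E\{\theta_i(1-\theta_i)\}$ are integrals of polynomials in $\theta$. So the limit is a mixing measure for $X$, and it satisfies \eqref{goal}.

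In general, choose $M$ with $X_i\le M$ for all $i$. Write $X_i=\sum_{l=1}^MB_{il}$, placing the ones uniformly at random and independently over $i$. The generating polynomial of the binary array $(B_{il})$ is the polarization of $f$. It is stable by the Grace--Walsh--Szeg\H{o} theorem; see \cite{BBL}. Take $Z$ for this array. The $X_i$ are then conditionally independent given $Z$, and
\[E\{\var(X_i\mid Z)\}=\sum_lE\{\var(B_{il}\mid Z)\}\ge\sum_l\cov(B_{il},N)/64=r_i/64.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
The plan is to make a set $\mathcal C$ very unlikely, although it is well represented in every large subcube. Let $\beta=1/20$ and $R=\lceil(2p\log p/\beta)^{1/2}\rceil$. Let $h$ be the Hamming distance and $M$ the size of a ball of radius $2R$. Put
$$\ell=\lceil\log_2(4pM^5)\rceil=O(\sqrt p\,\log^{3/2}p).$$
Fix a sign $\pm$, and let $\mu_0$ be the law proportional to $e^{H_0}$, where $H_0(x)=\pm(\beta/p)(\sum_ix_i-p/2)^2$.

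\medskip

\noindent\textbf{The set $\mathcal C$.} Give the points of $\{0,1\}^p$ i.i.d. uniform labels. Let $\mathcal C$ consist of the points whose label is the smallest within distance $2R$. Distinct points of $\mathcal C$ are more than $2R$ apart, and each point belongs to $\mathcal C$ with probability $1/M$.

For a subcube $F$ of dimension $\ell$, the count $|\mathcal C\cap F|$ depends on at most $2^\ell M$ labels, and each of them affects it by at most $M$. By McDiarmid's inequality, the count is below $2^\ell/(2M)$ with probability at most $\exp\{-2^\ell/(2M^5)\}\le e^{-2p}$. There are at most $3^p$ subcubes.

Let $U$ be the set of points within distance $R$ of $\mathcal C$. Then $E\mu_0(\mathcal C)=1/M$ and, for large $p$, $E\mu_0(U)\le1/8$. By Markov's inequality, we can therefore fix $\mathcal C$ such that $\mu_0(\mathcal C)\le4/M$, $\mu_0(U)\le1/2$, and $\mathcal C$ has density at least $1/(2M)$ in every subcube of dimension $\ell$. The last property extends to larger subcubes by partitioning them.

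\medskip

\noindent\textbf{The law and its knockoffs.} Let $X$ have the law $\mu$ proportional to $e^H$, where
$$H(x)=H_0(x)-\frac\beta{2p}\sum_{c\in\mathcal C}\bigl(R-h(x,c)\bigr)_+^2.$$
Since $\beta R^2/(2p)\ge\log p$,
$$\mu(\mathcal C)\le\frac{\mu_0(\mathcal C)}{p\,\mu_0(U^c)}\le\frac8{pM}.$$
Take any knockoff. Given the unordered pairs $\{X_i,\wX_i\}$, the vector $X$ is uniform on a subcube of dimension $h(X,\wX)$. Hence $\mu(\mathcal C)\ge P\{h(X,\wX)\ge\ell\}/(2M)$. So this probability is at most $16/p$, and
$$\sum_i\delta_i=E\,h(X,\wX)\le\ell+16.$$

\medskip

\noindent\textbf{Correlations.} Let $\Delta_i$ denote the difference between the values at $x_i=1$ and $x_i=0$. On each two-dimensional face, at most one term of the sum over $\mathcal C$ is nonzero. Thus, for large $p$,
\begin{gather}\label{hess}
\beta/p\le\pm\Delta_i\Delta_jH\le3\beta/p\quad(i\ne j),\qquad|\Delta_iH|\le2\beta.
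\end{gather}
With the plus sign, $H$ is supermodular and $\mu$ is totally positive.

We need the following variance bound. Consider a law proportional to $e^{H'}$ on $\{0,1\}^k$, where $k\le p$ and $|\Delta_i\Delta_jH'|\le3\beta/p$ for $i\ne j$. If $|\Delta_ig|\le a$ for all $i$, then $\var(g)\le ka^2$. To see this, interpolate $g$ and $H'$ linearly in $x_1$. With $E_s$ and $\cov_s$ referring to the law of the other coordinates at $x_1=s$,
\begin{gather}\label{interp}
E(g\mid X_1=1)-E(g\mid X_1=0)=\int_0^1\bigl\{E_s(\Delta_1g)+\cov_s(g,\Delta_1H')\bigr\}\,ds.
\end{gather}
By induction on $k$ and Cauchy--Schwarz, the covariance is at most $3\beta a\le a$ in absolute value. So the left side is at most $2a$ in absolute value, and $\var(g)\le(k-1)a^2+a^2$.

Apply \eqref{interp} to coordinate $i$, with $g$ any signed sum of the other coordinates. This gives $\sum_{j\ne i}|\cov(X_i,X_j)|\le3\beta\var(X_i)$. By \eqref{hess}, $\var(X_i)\ge0.249$. The covariance inequality in the theorem follows.

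Finally, take the minus sign and add any linear function to $H$. Interpolate $H$ bilinearly in $(x_i,x_j)=(s,s')$. The log odds ratio of $(X_i,X_j)$ is the integral over $[0,1]^2$ of
$$E_{s,s'}(\Delta_i\Delta_jH)+\cov_{s,s'}(\partial_sH,\partial_{s'}H).$$
By \eqref{hess} and the variance bound, this is at most $-\beta/p+9\beta^2/p<0$. Hence $\mu$ is Rayleigh.
\end{proof}

\end{document}
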